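\documentclass[journal,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\tr}{tr}
\newcommand{\defeq}{\triangleq}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\rv}[1]{\mathsf{#1}}
\newcommand{\opN}{\mathcal{N}}
\newcommand{\opT}{\mathcal{T}}
\newcommand{\id}{\mathcal{I}}
\newcommand{\HS}{\mathcal{H}_{\mathsf{S}}}
\newcommand{\DensOp}{\mathfrak{D}}
\newcommand{\MI}{\mathbf{I}}
\newcommand{\IR}{\mathrm{I}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\bigabs}[1]{\bigl\lvert#1\bigr\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\proj}[1]{\lvert#1\rangle\!\langle#1\rvert}

\begin{document}
\title{A Short Proof that the I.I.D.\ Information Rate of an Indecomposable
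Quantum-State Channel is Independent of the Initial State}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider channels with finite classical input and output alphabets and a
quantum memory, driven by an i.i.d.\ input process. For finite-dimensional
memories, Cao and Vontobel proved that indecomposability makes the information
rate independent of the initial state of the memory. We give a short proof of
their theorem that uses only linear algebra and the basic properties of
classical mutual information. The truncation and continuity estimates of
earlier proofs are replaced by one exact identity between two mixtures of
three density operators. Under the same assumptions, the proof shows that the
initial state changes the mutual information of a block by at most a constant,
whatever the block length. This bound also holds for decomposable channels
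with a finite-dimensional memory, provided that the averaged memory evolution
has a unique invariant state.
\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{W}{e} consider how the initial state of a quantum memory affects
the rate at which classical information passes through a channel. When the
input ensemble and the output measurement of a quantum channel with memory are
fixed and act on one channel use at a time, the result is a
\emph{quantum-state channel}~\cite{cao2020}: its inputs $\rv{X}_1^n$ and
outputs $\rv{Y}_1^n$ are classical, and its state is a density operator. Let
$\IR^{(n)}(\rho)$ denote the value of
$\frac1n\MI(\rv{X}_1^n;\rv{Y}_1^n)$ when the memory starts in $\rho$. For
i.i.d.\ inputs and an indecomposable channel with finite alphabets and a
finite-dimensional memory, Cao and Vontobel~\cite[Theorem~8]{cao2020} proved
that
\begin{equation}\label{eq:goal}
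\IR^{(n)}(\alpha)-\IR^{(n)}(\beta)
\stackrel{n\to\infty}{\longrightarrow}0
\end{equation}
for all density operators $\alpha$ and $\beta$. Thanks to this theorem, the
information rate that their algorithms estimate and bound is determined by the
channel and the input distribution alone.

The proof in~\cite{cao2020} (see also~\cite[Theorem~4.8]{cao2022}) follows
Gallager's treatment of classical finite-state
channels~\cite[Section~4.6]{gallager1968} and its quantum version by Bowen,
Devetak, and Mancini~\cite{bowen2005}. In all three works, one discards enough
channel uses for the two memory states to become close, and then shows that
close states give close rates on the remaining block. In~\cite{cao2020}, these
steps call on the quantum data processing inequality, the triangle inequality
for the von Neumann entropy, the contractivity of the trace distance, and
Fannes' inequality~\cite{fannes1973}.

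In this paper, we prove~\eqref{eq:goal} without any approximation step. Let
$\opT$ be the evolution of the memory over one channel use, averaged over the
input and the output. By solving a linear equation, we find density operators
$\mu,\nu$ and a number $c\geqslant0$ such that
\begin{equation}\label{eq:identity}
\alpha+c\,\nu+c\,\opT\mu=\beta+c\,\mu+c\,\opT\nu.
\end{equation}
Up to errors that do not grow with $n$, the mutual information
$\MI(\rv{X}_1^n;\rv{Y}_1^n)$ is affine in the initial state and unchanged by
$\opT$. When it is evaluated on both sides of~\eqref{eq:identity}, the terms
involving $\mu$ and $\nu$ therefore cancel up to such errors. This
gives~\eqref{eq:goal} with an $O(1/n)$ bound, and none of the four tools listed
above is needed.

Our argument is closest to the work of Sch\"onhuth~\cite{schoenhuth2009} on
the entropy rate of sources with finite evolution dimension. He uses the same
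two properties, for block entropies, to compare a source with the Ces\`aro
averages of its shifts~\cite[Lemma~5]{schoenhuth2009}. He then needs two more
theorems: that these averages converge in total variation, and that the
entropy rate is Lipschitz continuous. The identity~\eqref{eq:identity} lets us
do without both.

We also borrow two known devices. Writing one state as a mixture in two ways,
and evaluating an almost affine function on it, is the method of Alicki and
Fannes~\cite{alicki2004}, refined by Winter~\cite{winter2016}, for proving
continuity bounds. The linear equation behind~\eqref{eq:identity} is the
analogue of the Poisson equation of a Markov chain, which is solved by the
fundamental matrix~\cite{kemeny1960}. Our contribution is the observation
that, once the two mixtures are built from this equation, no continuity bound
is required.

Section~\ref{sec:review} recalls the channel model, and Section~\ref{sec:main}
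gives the complete proof of~\eqref{eq:goal}. Section~\ref{sec:ext} shows how
the assumptions can be relaxed, Section~\ref{sec:example} discusses three
small examples, and Section~\ref{sec:conclusion} summarizes the results.

\subsection{Further references}
The facts about mutual information that we use are the chain rule,
nonnegativity, and the bound by the logarithm of an alphabet size; they can be
found in~\cite{cover2006}. The behavior of block entropies under mixtures and
shifts is classical; see~\cite{gray1990}. Related results on forgetful quantum
channels appear in~\cite{kretschmann2005}, and quantum channels with a unique
invariant state are studied in~\cite{burgarth2013}.

\subsection{Notations}
Our notation is mostly that of~\cite{cao2020}.
\begin{itemize}
\item Random variables are set in sans-serif type, and we write
  $\rv{X}_1^n=(\rv{X}_1,\ldots,\rv{X}_n)$ and $\vx_1^n=(x_1,\ldots,x_n)$.
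\item $\MI$ always denotes classical mutual information, and logarithms are
  to base~$2$.
\item $\DensOp(\HS)$ is the set of density operators on the Hilbert space
  $\HS$ of the memory. The identity operator on $\HS$ is $I$, and the identity
  map on operators is $\id$.
\item The trace norm is normalized as
  $\norm{A}_1\defeq\frac12\tr\sqrt{A^\dag A}$, so that
  $\norm{\alpha-\beta}_1\leqslant1$ for $\alpha,\beta\in\DensOp(\HS)$.
\end{itemize}

\section{Review of Quantum-State Channels and their Information Rate}
\label{sec:review}
In this section, we recall the definitions of~\cite{cao2020}. The alphabets
$\set{X}$ and $\set{Y}$ are always finite, and $\HS$ is finite-dimensional
except in Section~\ref{sec:infinite}.

\begin{definition}[Quantum-State Channel]
A classical-input classical-output \emph{quantum-state channel} (CC-QSC) is a
family $\{\opN^{y|x}\}_{x\in\set{X},y\in\set{Y}}$ of completely positive linear
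maps on the operators on $\HS$ such that $\sum_y\opN^{y|x}$ preserves the trace
for every $x$.
\end{definition}

Write
$\opN^{\vy_1^n|\vx_1^n}\defeq\opN^{y_n|x_n}\circ\cdots\circ\opN^{y_1|x_1}$.
Fix a probability mass function (pmf) $Q$ on $\set{X}$, and let
$Q(\vx_1^n)\defeq\prod_{\ell=1}^nQ(x_\ell)$. If the inputs are i.i.d.\ with
pmf $Q$ and the memory starts in $\rho\in\DensOp(\HS)$, then
$(\rv{X}_1^n,\rv{Y}_1^n)$ has the pmf
\begin{equation}\label{eq:law}
P^{(n)}_\rho(\vx_1^n,\vy_1^n)\defeq
Q(\vx_1^n)\cdot\tr\bigl(\opN^{\vy_1^n|\vx_1^n}(\rho)\bigr),
\end{equation}
which is linear in $\rho$. With respect to this pmf, we set
\begin{equation}
F_n(\rho)\defeq\MI(\rv{X}_1^n;\rv{Y}_1^n),\qquad
\IR^{(n)}(\rho)\defeq\tfrac1nF_n(\rho).
\end{equation}
The \emph{information rate} is $\limsup_{n\to\infty}\IR^{(n)}(\rho)$.

\begin{definition}[Indecomposability]
Let $\rho^{(\vx_1^k)}\defeq\sum_{\vy_1^k}\opN^{\vy_1^k|\vx_1^k}(\rho)$. A
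CC-QSC is \emph{indecomposable} if, for all $\alpha,\beta\in\DensOp(\HS)$,
\[
\max_{\vx_1^k\in\set{X}^k}
\norm{\alpha^{(\vx_1^k)}-\beta^{(\vx_1^k)}}_1
\stackrel{k\to\infty}{\longrightarrow}0.
\]
\end{definition}

We will work with the \emph{averaged memory evolution}
\begin{equation}
\opT\defeq\sum_{x,y}Q(x)\cdot\opN^{y|x},
\end{equation}
which is positive and trace-preserving. Since
$\opT^k\rho=\sum_{\vx_1^k}Q(\vx_1^k)\,\rho^{(\vx_1^k)}$, an indecomposable
CC-QSC satisfies
\begin{equation}\label{eq:forget}
\norm{\opT^k(\alpha-\beta)}_1\stackrel{k\to\infty}{\longrightarrow}0
\qquad\forall\,\alpha,\beta\in\DensOp(\HS).
\end{equation}

\section{Information Rate and its Independence of the Initial State}
\label{sec:main}
In this section, we prove~\eqref{eq:goal} in the following quantitative form.

\begin{theorem}\label{thm:main}
Consider an indecomposable CC-QSC with a finite-dimensional memory and an
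i.i.d.\ input process with pmf $Q$. There is a constant $C$, depending only on
the channel and on $Q$, such that
\begin{equation}\label{eq:main}
\bigabs{\IR^{(n)}(\alpha)-\IR^{(n)}(\beta)}\leqslant\frac{C}{n}
\end{equation}
for all $n\geqslant1$ and all $\alpha,\beta\in\DensOp(\HS)$. In
particular,~\eqref{eq:goal} holds, and all initial density operators give the
same information rate.
\end{theorem}

\begin{proof}
We claim that, for all density operators $\rho,\rho_1,\ldots,\rho_m$ and every
pmf $(p_1,\ldots,p_m)$,
\begin{gather}
\bigabs{F_n(\opT\rho)-F_n(\rho)}\leqslant
\log\bigl(\abs{\set{X}}\abs{\set{Y}}\bigr),\label{eq:shift}\\
0\leqslant\sum_jp_jF_n(\rho_j)-F_n\Bigl(\sum_jp_j\rho_j\Bigr)
\leqslant\log m.\label{eq:mix}
\end{gather}

\textbf{Proof of~\eqref{eq:shift}:}
Draw $n+1$ input/output pairs from $P^{(n+1)}_\rho$. By~\eqref{eq:law},
deleting the last pair leaves the pmf $P^{(n)}_\rho$, and deleting the first
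pair leaves $P^{(n)}_{\opT\rho}$. In either case, call the deleted pair
$(\rv{X},\rv{Y})$, the remaining inputs $\rv{U}$, and the remaining outputs
$\rv{V}$. The deletion lowers the mutual information by
\[
\MI(\rv{U},\rv{X};\rv{V},\rv{Y})-\MI(\rv{U};\rv{V})
=\MI(\rv{X};\rv{V}|\rv{U})+\MI(\rv{U},\rv{X};\rv{Y}|\rv{V}),
\]
which is between $0$ and $L\defeq\log\abs{\set{X}}+\log\abs{\set{Y}}$. Thus
$F_n(\rho)$ and $F_n(\opT\rho)$ both lie in $[F_{n+1}(\rho)-L,F_{n+1}(\rho)]$.

\textbf{Proof of~\eqref{eq:mix}:}
Draw an index $\rv{J}$ with pmf $(p_j)_j$, independently of the inputs, and
start the memory in $\rho_{\rv{J}}$. By the linearity of~\eqref{eq:law}, the
difference in~\eqref{eq:mix} equals
\[
\MI(\rv{X}_1^n;\rv{Y}_1^n|\rv{J})-\MI(\rv{X}_1^n;\rv{Y}_1^n)
=\MI(\rv{X}_1^n;\rv{J}|\rv{Y}_1^n),
\]
where we used the chain rule and $\MI(\rv{X}_1^n;\rv{J})=0$. The right-hand
side is between $0$ and $\log m$.

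With the claims established, we construct the identity~\eqref{eq:identity}.
Let $\set{V}$ be the real vector space of traceless Hermitian operators on
$\HS$; it is mapped into itself by $\opT$. Splitting $\Delta\in\set{V}$ into
its positive and negative parts, which have equal traces, gives
\begin{equation}\label{eq:jordan}
\Delta=c\,(\mu-\nu),\qquad c=\norm{\Delta}_1,\quad\mu,\nu\in\DensOp(\HS).
\end{equation}
Hence $\opT^k\Delta\to0$ by~\eqref{eq:forget}, and so $\opT\Delta=\Delta$ only
if $\Delta=0$. As $\set{V}$ is finite-dimensional, $\id-\opT$ is invertible on
$\set{V}$. Let $\kappa$ be the operator norm of its inverse with respect to
$\norm{\cdot}_1$. Applying~\eqref{eq:jordan} to
$\Delta\defeq(\id-\opT)^{-1}(\alpha-\beta)$, we obtain
$\alpha-\beta=c\,(\id-\opT)(\mu-\nu)$ with $0\leqslant c\leqslant\kappa$.
Equivalently,
\[
\frac{\alpha+c\,\nu+c\,\opT\mu}{1+2c}
=\frac{\beta+c\,\mu+c\,\opT\nu}{1+2c}.
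\]
Call this density operator $\omega$. Applying~\eqref{eq:mix} to each of its
two decompositions yields
\begin{align*}
&F_n(\alpha)+cF_n(\nu)+cF_n(\opT\mu)-(1+2c)\log3\\
&\qquad\leqslant(1+2c)\,F_n(\omega)\\
&\qquad\leqslant F_n(\beta)+cF_n(\mu)+cF_n(\opT\nu).
\end{align*}
By~\eqref{eq:shift}, used once for $\mu$ and once for $\nu$, it follows that
\[
F_n(\alpha)-F_n(\beta)\leqslant(1+2c)\log3
+2c\log\bigl(\abs{\set{X}}\abs{\set{Y}}\bigr).
\]
Since $c\leqslant\kappa$ and the roles of $\alpha$ and $\beta$ can be
exchanged, \eqref{eq:main} holds with
$C\defeq\log3+2\kappa\log(3\abs{\set{X}}\abs{\set{Y}})$.
\end{proof}

\section{The Assumptions and their Relaxation}\label{sec:ext}
In this section, we relax each of the two assumptions on the channel in turn.
Neither of them was used in proving~\eqref{eq:shift} and~\eqref{eq:mix}.

\subsection{Channels with a Unique Invariant State}
\begin{proposition}\label{prop:unique}
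Consider a CC-QSC, not necessarily indecomposable, with a finite-dimensional
memory and an i.i.d.\ input process. If $\opT$ fixes exactly one density
operator, then the conclusion of Theorem~\ref{thm:main} holds.
\end{proposition}

\begin{proof}
Indecomposability served only to show that $\opT$ fixes no nonzero element of
$\set{V}$. It is well known that the present assumption implies this as well
(cf.~\cite{burgarth2013}), and we recall the argument. Suppose that
$\opT\Delta=\Delta$ for some nonzero $\Delta\in\set{V}$. Write
$\Delta=c\,(\mu-\nu)$ as in~\eqref{eq:jordan}, so that $c>0$ and the supports
of $\mu$ and $\nu$ are orthogonal. If $\Pi$ is the projector onto the support
of $\mu$, then
\begin{equation}\label{eq:fixed}
\mu=\Pi\cdot(\mu-\nu)=\Pi\cdot\opT\mu-\Pi\cdot\opT\nu.
\end{equation}
Taking traces gives
$\tr\bigl((I-\Pi)\cdot\opT\mu\bigr)+\tr(\Pi\cdot\opT\nu)=0$. Each term is the
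trace of a product of two positive semi-definite operators, so both products
vanish. Then~\eqref{eq:fixed} reads $\mu=\opT\mu$, and hence also
$\nu=\opT\nu$. This contradicts uniqueness.
\end{proof}

\subsection{Infinite-Dimensional Memory}\label{sec:infinite}
The proof in~\cite{cao2020} assumes that $\dim\HS$ is finite. The definitions
of Section~\ref{sec:review} make sense for any separable $\HS$, with the maps
$\opN^{y|x}$ acting on trace-class operators. In that setting, $\id-\opT$ need
not be invertible on the traceless operators, but adding a fourth term to each
side of~\eqref{eq:identity} still yields the qualitative statement.

\begin{proposition}\label{prop:infinite}
For an indecomposable CC-QSC with a separable memory space $\HS$ and an
i.i.d.\ input process,~\eqref{eq:goal} holds for all
$\alpha,\beta\in\DensOp(\HS)$.
\end{proposition}

\begin{proof}
Fix $k\geqslant1$ and, as in~\cite{schoenhuth2009}, form the averages
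$\mu\defeq\frac1k\sum_{i=0}^{k-1}\opT^i\alpha$ and
$\nu\defeq\frac1k\sum_{i=0}^{k-1}\opT^i\beta$. As in~\eqref{eq:jordan}, write
$\opT^k(\alpha-\beta)=\varepsilon_k(\sigma-\tau)$ with
$\sigma,\tau\in\DensOp(\HS)$ and
$\varepsilon_k=\norm{\opT^k(\alpha-\beta)}_1$. Since
$k(\mu-\opT\mu)=\alpha-\opT^k\alpha$ and $k(\nu-\opT\nu)=\beta-\opT^k\beta$,
we have
\[
\alpha+k\,\nu+k\,\opT\mu+\varepsilon_k\tau
=\beta+k\,\mu+k\,\opT\nu+\varepsilon_k\sigma.
\]
Divide by $1+2k+\varepsilon_k$, apply~\eqref{eq:mix} with $m=4$ to both sides,
and use~\eqref{eq:shift} for $\mu$ and $\nu$. Because $F_n(\sigma)$ and
$F_n(\tau)$ lie in $[0,n\log\abs{\set{X}}]$, this gives
\begin{align*}
\bigabs{F_n(\alpha)-F_n(\beta)}\leqslant{}&(1+2k+\varepsilon_k)\log4\\
&+2k\log\bigl(\abs{\set{X}}\abs{\set{Y}}\bigr)
+\varepsilon_kn\log\abs{\set{X}}.
\end{align*}
Hence $\limsup_n\abs{\IR^{(n)}(\alpha)-\IR^{(n)}(\beta)}\leqslant
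\varepsilon_k\log\abs{\set{X}}$ for every $k$, and $\varepsilon_k\to0$
by~\eqref{eq:forget}.
\end{proof}

\section{Example: On--Off Channels}\label{sec:example}
In this section, we illustrate the scope of the results. Let
$\set{X}=\set{Y}=\{0,1\}$, let $Q$ be uniform, and let the memory be one
qubit. For a function $g:\{0,1\}^2\to\{0,1\}$, define a CC-QSC by
\[
\opN^{y|x}(\rho)\defeq\sum_{s\in\{0,1\}:\,(1-s)x=y}
\langle s\rvert\rho\lvert s\rangle\cdot\proj{g(s,x)}.
\]
The channel outputs $x$ in state $s=0$ and outputs $0$ in state $s=1$; its next
state is $g(s,x)$. Take $\alpha=\proj{0}$ and $\beta=\proj{1}$.
\begin{itemize}
\item If $g(s,x)=0$, the memory is reset by the first channel use, so the
  channel is indecomposable. Here $F_n(\alpha)=n$ and $F_n(\beta)=n-1$. Thus
  the order $1/n$ in Theorem~\ref{thm:main} cannot be improved in general.
\item If $g(s,x)=s+x\bmod2$, then $\alpha^{(\vx_1^k)}$ and $\beta^{(\vx_1^k)}$
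  are orthogonal for every input sequence, so the channel is not
  indecomposable. However, $\opT\rho=I/2$ for every density operator $\rho$,
  and Proposition~\ref{prop:unique} applies.
\item If $g(s,x)=s$, then $\opT$ fixes both $\alpha$ and $\beta$, and their
  information rates are $1$ and $0$, respectively. Thus the uniqueness
  assumption in Proposition~\ref{prop:unique} cannot simply be omitted.
\end{itemize}

\section{Conclusion}\label{sec:conclusion}
We have derived the theorem of Cao and Vontobel from two applications of the
classical chain rule and the invertibility of $\id-\opT$ on traceless Hermitian
operators. For i.i.d.\ inputs and a finite-dimensional memory, the argument
bounds the effect of the initial state on the block mutual information by a
constant, whenever the channel is indecomposable or $\opT$ has a unique
invariant density operator. For indecomposable channels with a separable
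infinite-dimensional memory, a variant of it gives~\eqref{eq:goal} without
the $O(1/n)$ bound.

\end{document}
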